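# Tight Lower Bounds for Sketching the Graph Neural Tangent Kernel via Gap Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Neural Tangent Kernel (GNTK) replaces the training of a graph neural network by one kernel regression, but its kernel matrix is expensive to build. For two graphs with $N$ nodes, the exact algorithm of Jiang, Man, Song, Yu and Zhuo takes matrix multiplication time, or $O(N^2)$ time if the graphs are sparse. They proposed sketching as a way to go faster.

This paper shows that, at constant depth, even a constant-factor spectral approximation of the $2\times2$ kernel matrix costs essentially as much as exact computation.

- Under the Strong Exponential Time Hypothesis, it needs $N^{2-\varepsilon}$ time on graphs with $O(N)$ edges, at a depth depending only on $\varepsilon$.
- At depth 13, it is as hard as triangle detection.
- At depth 6, it unconditionally needs $\Omega(N^2)$ bits of communication, and so $\Omega(N/\log N)$ bounded-precision products with the adjacency matrices.

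A constant number of extra layers extends these bounds to any polynomial approximation factor. They also hold for predicting one label from two training graphs. The proof builds, inside the infinite-width network, an amplifier that multiplies the relative gap between two norms by $\sqrt N$ every two layers.

## 1 Introduction

The Graph Neural Tangent Kernel (GNTK) [DHS+19] describes gradient descent on an infinitely wide Graph Neural Network (GNN). Its cost on large graphs comes from a recursion over all pairs of nodes.

Jiang, Man, Song, Yu and Zhuo [JMS+22] reduced this cost in two ways. They replaced a Kronecker product by two matrix products, which keeps the computation exact. They then sketched the adjacency matrices down to $b=o(N)$ columns. Their generalization analysis goes through constant-factor spectral approximations of Gram matrices. It covers one aggregation layer, under assumptions on the data. The GNTKs used in experiments are deeper: [DHS+19] tests up to 16 aggregation layers.

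This leaves the following question:

> *Can a deep GNTK matrix be spectrally approximated faster than it can be computed exactly?*

There are two reasons to expect that it can. First, for two graphs the essential task is to estimate their distance in feature space. This is a single norm, and norms are what sketches preserve. Second, for polynomial kernels, and for Gaussian kernels on bounded data, the analogous distance between two point sets can be estimated in near-linear time [AKK+20, PT20].

We show that the answer is no. The proof has two steps. 1) Although a GNN only adds messages along undirected edges, its kernel can simulate a signed circuit on vectors, and the norm of the output appears as a GNTK distance. 2) Two levels of such a circuit multiply a small relative gap between two norms by a polynomial factor. After constantly many repetitions, a crude estimate of a GNTK distance decides whether two norms are exactly equal.

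The contributions are as follows.

- We prove a gap amplification theorem for the GNTK (Theorem 5.8). It holds for sum and mean aggregation, for any fixed number of fully-connected layers, and with or without jumping knowledge.
- We derive the lower bounds in Table 1. The last row applies to the sketch of [JMS+22], which needs $b=\Omega(N/\log N)$.
- We extend the bounds to the prediction of GNTK regression (Corollary 5.5).

| Resource | Exact | Any constant factor | Depth |
|---|---|---|---|
| Time, $O(N)$ edges | $O(N^2)$ | $N^{2-\varepsilon}$ under SETH | $L\ge L_0(\varepsilon)$ |
| Time, dense graphs | $N^{\omega+o(1)}$ | as hard as triangle detection | $L\ge13$ |
| Communication | $O(N^2)$ | $\Omega(N^2)$ | $L\ge6$ |
| Matrix-vector products | $O(N)$ | $\Omega(N/\log N)$ | $L\ge6$ |

*Table 1: The cost of the GNTK matrix of two $N$-node graphs. The last two rows are unconditional.*

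The hard instances have polynomially bounded condition number, with a large exponent. The bounds therefore exclude algorithms whose cost depends polylogarithmically on the condition number. They do not exclude entrywise approximation, or generalization guarantees under assumptions on the data.

## 2 Related work

**Sketching.** Ahle et al. [AKK+20] give subspace embeddings for polynomial and Gaussian kernels. Phillips and Tai [PT20] estimate Gaussian kernel distances to relative error, up to an additive term that enters the running time polylogarithmically. Zandieh et al. [ZHA+21] and Han et al. [HZL+22] sketch fully-connected and convolutional neural kernels. The closest work to ours is [JMS+22]. We know of no earlier lower bound for approximating the GNTK.

**Lower bounds for kernels and GNNs.** Known conditional lower bounds concern high-accuracy kernel learning [BIS17], linear algebra on kernel matrices with many rows [MW17, ACSS20], and bilinear forms $v^\top Kw$ [SSX25]. Ours concern a coarse approximation of one positive semidefinite quadratic form. Communication complexity has been used to bound the size of finite GNNs [Lou20] and the number of matrix-vector queries [SWYZ19]. We use the reduction from the latter paper.

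**Neural tangent kernel (NTK).** The NTK is due to [JGH18]. We use the arc-cosine formulas of [CS09] and the tensor product feature map of [BM19]. The expansions of these kernels at small angles are known, and [BB21] uses them to determine eigenvalue decay. Here their non-smooth terms serve as gates.

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm of a vector in a Hilbert space is $\|x\|$, and $e_0,e_1,\dots$ are orthonormal vectors. We write $g$ for a standard Gaussian linear functional, so that $\mathbb E[g(x)g(y)]=\langle x,y\rangle$. The ReLU is $\phi(z)=\max\{z,0\}$, and $\dot\phi(z)=\mathbf 1[z\ge0]$. Depths are constants and $N$ is sufficiently large. Randomized algorithms succeed with probability $2/3$, which we boost by taking medians without further comment.

## 3 Preliminaries

We use the GNN of [DHS+19, JMS+22]. Graphs are simple and undirected, and node $u$ has a feature $h_u\in\mathbb R^d$. The network has $L$ levels. Each level is an AGGREGATE operation followed by a COMBINE operation.

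**AGGREGATE operation.** Node $u$ adds the vectors on $\mathcal N(u)\cup\{u\}$ and multiplies the sum by $c_u$. We allow sum aggregation, $c_u=1$, and mean aggregation, $c_u=1/(\deg(u)+1)$.

**COMBINE operation.** Each node applies $R\ge1$ fully-connected ReLU layers with scaling $c_\phi=2$.

**READOUT operation.** The node vectors of level $L$ are summed. With jumping knowledge, the sums from all levels are concatenated.

Unless stated otherwise, our results hold for every fixed choice of these options. A graph on $O(N)$ nodes is *admissible* if $d=O(N)$ and each feature is a standard basis vector times an integer in $[0,N^{O(1)}]$.

**Hard problems.** Let $\omega$ be the exponent of matrix multiplication. We reduce from three problems.

*Orthogonal Vectors (OV).* Given two sets of $S$ vectors in $\{0,1\}^{c\log S}$, decide whether a vector of the first is orthogonal to a vector of the second. The Strong Exponential Time Hypothesis (SETH, for randomized algorithms) implies that for every $\varepsilon>0$ there is a $c$ for which no $O(S^{2-\varepsilon})$ time algorithm exists [IPZ01, Wil05].

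*Triangle detection.* The best known time on $N$-node graphs is $N^{\omega+o(1)}$. A truly subcubic combinatorial algorithm would give one for Boolean matrix multiplication [VW18].

*Exact Gap-Hamming.* We use the following theorem.

**Theorem 3.1** ([RY22, Theorem 6]). *There is $c_0>0$ such that the following holds for all large even $\nu$ and all even $k$ with $0<k<c_0\sqrt\nu$. If Alice has $x\in\{\pm1\}^\nu$ and Bob has $y\in\{\pm1\}^\nu$, then a randomized protocol that distinguishes $\langle x,y\rangle=k$ from $\langle x,y\rangle=-k$ needs $\nu/2$ bits.*

## 4 The GNTK Revisited in Feature Space

Define $\Phi_1(x)=\sqrt2\,\phi(g(x))$ and $\dot\Phi_1(x)=\sqrt2\,\dot\phi(g(x))$, viewed as elements of $L^2$. If $x,y\neq 0$ have angle $\theta$, then by [CS09]

$$
\begin{aligned}
\langle\Phi_1(x),\Phi_1(y)\rangle&=\|x\|\|y\|\,\kappa_1(\cos\theta), &\kappa_1(\cos\theta)&=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\\
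\langle\dot\Phi_1(x),\dot\Phi_1(y)\rangle&=\kappa_0(\cos\theta), &\kappa_0(\cos\theta)&=1-\frac\theta\pi .
\end{aligned}
$$

Note that $\kappa_1'=\kappa_0$. Let $\Phi$ and $\kappa$ be the $R$-fold compositions of $\Phi_1$ and $\kappa_1$. The map $\Phi$ is positively homogeneous and preserves norms.

Give each node a *state* $x_u$ and a *tangent* $\xi_u$, both initially $h_u$. AGGREGATE acts linearly on both. Each fully-connected layer acts by

$$
(x,\xi)\mapsto\big(\Phi_1(x),\ (\xi\otimes\dot\Phi_1(x))\oplus\Phi_1(x)\big).\tag{1}
$$

The inner products of states and of tangents obey the recursions that define $\Sigma^{(l,r)}$ and $K^{(l,r)}$ in [DHS+19, JMS+22]. Let $\Psi(G)$ be the result of applying READOUT to the tangents. The GNTK and its squared distance are

$$
\mathsf K(G,H)=\langle\Psi(G),\Psi(H)\rangle,\qquad D(G,H)=\|\Psi(G)-\Psi(H)\|^2 .
$$

For admissible graphs, all inner products between states or between tangents are nonnegative.

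**Definition 4.1** (Approximate GNTK). Let $K$ be the GNTK matrix of $n$ graphs and let $\alpha\ge1$. An *$\alpha$-approximation* is a symmetric matrix $\widetilde K$ with

$$
\alpha^{-1}(K+I)\preceq\widetilde K\preceq\alpha(K+I).
$$

The identity term only makes the task easier. The quadratic form of $\widetilde K$ at $e_i-e_j$ estimates $D(G_i,G_j)+2$ within a factor $\alpha$. Our lower bounds use only these estimates.

For comparison, we recall the exact running time. The second term in the minimum comes from carrying out the matrix products of [JMS+22] sparsely.

**Theorem 4.2** (Exact running time, [JMS+22]). *The GNTK matrix of $n$ admissible graphs, each with at most $N$ nodes and $E$ edges, can be computed with $O(n^2)\cdot\min\{N^{\omega+o(1)},\,N(N+E)\}$ arithmetic operations, square roots and arc-cosines.*

## 5 Hardness of approximate GNTK via iterative amplification

The reductions pass through a circuit model. For vectors $v,v'$ define

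$$
Q(v,v')=\|v+v'\|^3+\|v-v'\|^3-2\|v\|^3-2\|v'\|^3 .
$$

There is a map $\psi$ into a Hilbert space with $\langle\psi(v),\psi(v')\rangle=Q(v,v')$. Indeed, real numbers $a,b$ satisfy

$$
6\int_{\mathbb R}\phi(|a|-|t|)\,\phi(|b|-|t|)\,\mathrm dt=Q(a,b),
$$

and $\mathbb E|g(v)|^3$ is a constant multiple of $\|v\|^3$.

**Definition 5.1** (Signed circuit). A circuit of depth $\ell$ is a sequence of lists of vectors, called levels $0,\dots,\ell$. Level $0$ consists of admissible features. A *combination* of a level is a formal linear combination of its vectors with integer coefficients in $[-W,W]$, where $W$ is a constant. Each later level has one of two types.

- **Copy level.** Each vector is $v\otimes e_s$, for a combination $v$ of the previous level and a *label* $s$.
- **Fold level.** Each vector is $\psi(v)$, for a combination $v$ of the previous level.

An *output* is a combination of level $\ell$.

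A vector in a copy level is *wired* to the vectors that appear in its combination. A vector in a fold level is wired to the whole previous level. If level $l$ has $\nu_l$ vectors, each meeting fewer than $\Delta_l$ wires, the *size* of the circuit is $\sum_l\nu_l\Delta_l$.

### 5.1 Running time and sketch size analysis

In the next three theorems, $C\ge0$ is any constant and $\alpha=O(N^C)$. The case $C=0$ covers all constant factors.

**Theorem 5.2** (Main theorem, sparse graphs). *Assume SETH. For every $\varepsilon>0$ there is $L_0=L_0(\varepsilon,C)$ such that the following holds for every fixed $L\ge L_0$. No randomized algorithm computes an $\alpha$-approximation for two admissible graphs, with at most $N$ nodes and $N$ edges each, in time $O(N^{2-\varepsilon})$.*

*For any fixed $a>0$ and $n=\Theta(N^a)$ graphs, time $O(nN^{2-\varepsilon})$ is likewise impossible, with $L_0$ depending also on $a$. For sum aggregation, both statements hold even if every feature is zero or one-hot.*

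**Theorem 5.3** (Main theorem, dense graphs). *Let $L\ge13+2\lceil8C\rceil$. Triangle detection on $N$ nodes reduces, in randomized $\widetilde O(N^2)$ time, to computing $\alpha$-approximations for $O(1)$ pairs of admissible graphs on $O(N)$ nodes.*

This reduction does not use fast matrix multiplication, so it also applies to combinatorial algorithms.

**Theorem 5.4** (Main theorem, sketch size). *Let $L\ge6+2\lceil8C\rceil$. Suppose that the edges of two admissible $N$-node graphs are divided between two players, who both know all features. Then computing an $\alpha$-approximation takes $\Omega(N^2)$ bits of randomized communication.*

*Consequently, an algorithm that reads the adjacency matrices only through products with adaptively chosen vectors of $O(\log N)$-bit integers needs $\Omega(N/\log N)$ products.*

*Proof sketch.* For each hard problem we build a circuit with two outputs. Their norms are equal on negative instances and differ slightly on positive ones. The relative gap is $N^{-O(1)}$ for OV, $\Omega(N^{-5/2})$ for triangles, and $\Omega(N^{-1})$ for Gap-Hamming. Theorem 5.8 below makes this gap visible to an $\alpha$-approximation. The full proofs are in Appendices D and E. ∎

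With AMS sketching matrices $S_G$, the algorithm of [JMS+22] reads $A_G$ only through $A_GS_G^\top$ and the degrees. This amounts to $b+1$ products with sign vectors, so Theorem 5.4 applies to it.

The same construction covers prediction. Recall that the GNTK predictor is $f(G)=[\mathsf K(G,G_i)]_i^\top K^{-1}y$.

**Corollary 5.5** (Regression). *The two-graph lower bounds for admissible graphs in Theorems 5.2–5.4, with $C=0$, also hold for the following problem. Given training graphs $G_+,G_-$ with labels $+1,-1$ and a test graph $G_0$, find the sign of $f(G_0)$. This remains true under the promise that $f(G_0)$ is within $0.1$ of $+1$ or $-1$.*

### 5.2 Gap analysis

Two lemmas drive the reductions. The first says that GNTK distances measure the outputs of a circuit. Below, $G_0$ is the graph of the zero combination.

**Lemma 5.6** (Simulation). *Consider a circuit of constant depth $\ell\ge1$ with $O(N)$ vectors, and let $L=\ell+1$. There is a number $\Lambda\ge N$ and, for each output $z$, an admissible graph $G_z$ on $O(N)$ nodes such that*

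1. $\big|D(G_z,G_0)/\Lambda-\|z\|\big|\le1/N$;
2. $\big|\|\Psi(G_z)\|-\|\Psi(G_0)\|\big|\le\sqrt\Lambda/N$.

*The number of edges is linear in the size of the circuit. The graph can be built from the description of the circuit in time near-linear in that size.*

The second lemma is the amplifier.

**Lemma 5.7** (Amplification). *Let $w,w'$ be outputs of a circuit with $\|w'\|\ge1$, let $r=\|w\|/\|w'\|$, and let $m\ge1$ be an integer. Adding one copy level and one fold level, each with at most $5m^2$ vectors, gives outputs $z,z'$ with $\|z'\|\ge1$ and*

$$
\frac{\|z\|}{\|z'\|}=1\quad\text{if } r=1,\qquad\qquad \frac{\|z\|}{\|z'\|}\ge1+\frac m4(r-1)\quad\text{if } r\ge1 .
$$

The idea is as follows. Fold $m^2$ orthogonal copies of $w$ and add the results. They share a component that depends only on $\|w\|$, and this component grows like $m^2$. The remaining components are mutually orthogonal, so their sum grows only like $m$. Subtracting the same sum for $w'$ improves the ratio of signal to noise by a factor of order $m$.

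Together the lemmas give the gap theorem.

**Theorem 5.8** (Gap amplification). *Consider a circuit of constant depth $\ell$ with $O(N)$ vectors. Let $w,w'$ be outputs with $\|w'\|\ge1$, and let $r=\|w\|/\|w'\|$. Let $m^2=O(N)$, and let $t\ge1$ and $L\ge\ell+2t+1$ be constants. One can build admissible graphs $G,G',G_0$ on $O(N)$ nodes such that $\alpha$-approximations for the pairs $(G,G_0)$ and $(G',G_0)$ distinguish*

$$
r=1\qquad\text{from}\qquad r\ge1+4\alpha^4(4/m)^t .
$$

*Proof.* Apply Lemma 5.7 $t$ times. Then pad to depth $L-1$ by copying both outputs with a single label, which preserves their norms. The final outputs $z,z'$ satisfy $\|z'\|\ge1$. The ratio $\|z\|/\|z'\|$ is $1$ in the first case and at least $4\alpha^4$ in the second.

Take $G=G_z$ and $G'=G_{z'}$ from Lemma 5.6. In both cases

$$
\frac{D(G,G_0)+2}{D(G',G_0)+2}=(1\pm o(1))\frac{\|z\|}{\|z'\|}.
$$

The approximations estimate the left side within a factor $\alpha^2$. The estimate is below $2\alpha^2$ in the first case and above $2\alpha^2$ in the second. ∎

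## 6 Conclusion

A deep GNTK can turn a tiny difference between two internal norms into a large difference between two kernel distances. As a result, the exact algorithm of [JMS+22] has essentially the optimal dependence on graph size, even among algorithms that only promise a coarse spectral approximation. This is unconditional for sketch size, and conditional on standard hypotheses for running time. Our results do not address depths below six, or whether the factor $n^2$ in Theorem 4.2 must multiply the cost of one pair of graphs.

# Appendix

Section A expands the COMBINE operation around a long vector. Section B uses these expansions to prove the simulation lemma. Section C proves the amplification lemma. Section D proves the running time bounds, Section E the sketch size bound, and Section F the bound for regression.

## A Local GNTK formulas

**Lemma A.1.** *Let $a$ be a unit vector and $\Pi$ the projection onto $a^\perp$. Let $b$ be a unit vector with $\rho=\langle a,b\rangle\in[0,1)$. Let $x,y,\xi,\zeta$ have norm at most $B$, and let $B/T$ be sufficiently small. The following hold, with constants depending only on $R$, $\rho$ and $\|\eta\|$.*

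1. *There is a linear isometry $J_a$ with $\|\Phi(Ta+x)-T\Phi(a)-J_ax\|=O(B^{3/2}T^{-1/2})$.*
2. *If $x,y$ are orthogonal to both $a$ and $b$, then $\langle J_ax,J_by\rangle=\kappa'(\rho)\langle x,y\rangle$. Moreover $\kappa'(\rho)<1$.*
3. $\langle\Phi(Ta+y+x)+\Phi(Ta+y-x)-2\Phi(Ta+y),\ \Phi(b)\rangle=O(B^2/T)$.
4. $\langle\Phi(Ta+x),\Phi(Ta+y)\rangle=\langle Ta+x,Ta+y\rangle+\frac{R}{3\pi T}\|\Pi(x-y)\|^3+O(B^4/T^2)$.
5. *Apply COMBINE to the pairs $(Ta+x,T\eta+\xi)$ and $(Ta+y,T\eta+\zeta)$. The two resulting tangents have inner product*
$$
\langle T\eta+\xi,T\eta+\zeta\rangle+R\langle Ta+x,Ta+y\rangle-\gamma T\|\Pi(x-y)\|+O(B^2),
$$
*where $\gamma=(R\|\eta\|^2+R(R-1)/2)/\pi$.*

*Proof.* **Part 1.** First let $R=1$ and set $J_ax=\sqrt2\,g(x)\mathbf 1[g(a)\ge0]$. This is an isometry by the symmetry $g\mapsto-g$. The remainder is pointwise at most

$$
\sqrt2\,|g(x)|\cdot\mathbf 1\big[T|g(a)|\le|g(x)|\big].
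$$

We have $g(x)=\langle x,a\rangle g(a)+g(\Pi x)$ with $|\langle x,a\rangle|\le T/2$. So on this event both $T|g(a)|$ and $|g(x)|$ are at most $2|g(\Pi x)|$. The variable $g(a)$ has bounded density and is independent of $g(\Pi x)$. Hence the remainder has squared norm $O(\mathbb E|g(\Pi x)|^3/T)=O(B^3/T)$.

For general $R$, compose these expansions, using that $\Phi_1$ is $\sqrt2$-Lipschitz and maps unit vectors to unit vectors.

**Part 2.** By Part 1 and homogeneity, $J_ax$ is the derivative of $\Phi(a+sx)$ at $s=0$. So $\langle J_ax,J_by\rangle$ is the mixed derivative at $s=t=0$ of

$$
\|a+sx\|\|b+ty\|\;\kappa\Big(\frac{\rho+st\langle x,y\rangle}{\|a+sx\|\|b+ty\|}\Big).
$$

Both norms have derivative zero there, so the mixed derivative is $\kappa'(\rho)\langle x,y\rangle$. By the chain rule, $\kappa'(\rho)\le\kappa_0(\rho)<1$.

**Part 3.** The function $v\mapsto\|v\|\kappa(\langle v,b\rangle/\|v\|)$ is homogeneous of degree one and has bounded second derivative near $a$. Its second derivative within distance $2B$ of $Ta$ is therefore $O(1/T)$.

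**Part 4.** The unit vector in direction $Ta+x$ is $a+\Pi x/T+O(B^2/T^2)$. So the angle between the two inputs is

$$
\theta=\|\Pi(x-y)\|/T+O(B^2/T^2).\tag{2}
$$

Taylor expansion gives $\kappa_1(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$. Thus each layer changes the angle by $O(\theta^2)$, and

$$
\kappa(\cos\theta)=\cos\theta+R\theta^3/(3\pi)+O(\theta^4).
$$

Now multiply by $\|Ta+x\|\|Ta+y\|=T^2+O(TB)$ and use Eq. (2).

**Part 5.** After $j$ layers, let $\Sigma_j$ and $K_j$ be the inner products of the states and of the tangents, and let $\theta_j$ be the angle between the states. Eq. (1) gives

$$
K_j=K_{j-1}(1-\theta_{j-1}/\pi)+\Sigma_j .
$$

Every $\theta_j$ satisfies Eq. (2). By Part 4, $\Sigma_j=\Sigma_0+O(B^2)$. By induction, $K_{j-1}=(\|\eta\|^2+j-1)T^2+O(TB)$. Therefore

$$
K_j=K_{j-1}+\Sigma_0-\frac{\|\eta\|^2+j-1}{\pi}\,T\|\Pi(x-y)\|+O(B^2).
$$

Summing over $j\in[R]$ finishes the proof. ∎

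## B Simulating circuits by the GNTK

This section proves Lemma 5.6.

### B.1 Layered graphs

Our graphs have layers $V_0,\dots,V_L$. Edges join consecutive layers, and all features outside $V_0$ are zero.

By induction, a node of $V_l$ has zero state and zero tangent before level $l$. At level $l$, it therefore receives contributions only from its neighbors in $V_{l-1}$. We call its state after level $l$ its *value*. Values are computed by a feed-forward network, even though the edges are undirected.

In particular, the nodes of $V_L$ send only zeros during all $L$ levels. This gives the following fact.

**Fact B.1.** *Suppose that two layered graphs have the same features and degrees, and differ only in the edges between $V_{L-1}$ and $V_L$. Then every node outside $V_L$ has the same state and tangent in both graphs, at every level up to $L$.*

### B.2 Construction

We begin with sum aggregation and allow edge weights in $\{0,\dots,2W\}$. The construction uses integers $T_1,\dots,T_L$, chosen in Section B.3.

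**Anchors.** An *anchor* for layer $l+1$ is a path through layers $0,\dots,l$. Its first node has feature $T_{l+1}e$, where $e$ is a basis vector used nowhere else. Its last node has value $T_{l+1}a$, where $a=\Phi^{\circ l}(e)$ is a unit vector. The directions of two distinct anchors for layer $l+1$ have inner product $\rho_l=\kappa^{\circ l}(0)\in[0,1)$.

**Working nodes.** Each vector $v$ listed in level $l$ gets its own *working nodes* in $V_l$. It is represented by a sum $\hat v$ of their values with signs $\pm1$. We extend $v\mapsto\hat v$ linearly to combinations. We write $\hat v=\hat v^+-\hat v^-$, separating the nodes with positive and negative coefficients.

A vector of level $0$ is represented by one node with that feature. To pass from level $l$ to level $l+1$, put $T=T_{l+1}$.

**Copy level.** Use two anchors, with directions $a_s$ and $a_s'$, for each label $s$. Represent $v\otimes e_s$ by four nodes, as

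$$
\Phi(Ta_s+\hat v^+)-\Phi(Ta_s+\hat v^-)-\Phi(Ta'_s+\hat v^+)+\Phi(Ta'_s+\hat v^-).\tag{3}
$$

**Fold level.** Use one anchor, with direction $a$. Put $p=Ta+W\sum_ux_u$, where $x_u$ ranges over the values of the working nodes of $V_l$. Represent $\psi(v)$ by four nodes, as

$$
\Phi(p+\hat v)+\Phi(p-\hat v)-\Phi(p)-\Phi(p).\tag{4}
$$

Every argument of $\Phi$ in Eqs. (3) and (4) is a sum of values with weights in $\{0,\dots,2W\}$.

**Output nodes.** Define $p$ in the same way for $l=\ell$. The graph $G_z$ has two *output nodes* in $V_L$, with inputs $p+\hat z$ and $p-\hat z$.

**Removing weights.** Replace each working node by $2W$ twins. An edge of weight $j$ from a working node $u$ to a working node $u'$ in the next layer becomes edges from $j$ twins of $u$ to every twin of $u'$. An anchor is joined to every twin of each node that uses it.

If $u$ has coefficient $j$ in $\hat z$, join $W+j$ of its twins to the first output node and the other $W-j$ to the second. The coefficients in Eqs. (3) and (4) sum to zero. So the two output nodes have equal degree, and no degree depends on $z$.

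**Mean aggregation.** For $l\in[\ell]$, fix an upper bound $d_l=O(\Delta_l)$ on the degrees of the working nodes in $V_l$. Add $d_l$ dummy nodes to $V_{l+1}$, with no edges to later layers. Join each working node of $V_l$ to enough of them to make its degree exactly $d_l$.

Let $d_L$ be the degree of the output nodes, and put $\pi_l=\prod_{j>l}(d_j+1)$. Multiply the features of the working nodes by $\pi_0$. For an anchor ending in $V_l$, multiply its feature by $\pi_l$, and also by $\deg(u)+1$ for each of its nodes $u\notin V_0$.

By homogeneity, the working nodes and anchor ends in $V_l$ now have, at level $l$, exactly $\pi_l$ times the states and tangents they had under sum aggregation. Since $\pi_L=1$, the output nodes have the same states and tangents as before.

In all cases the graph has $O(N)$ nodes and $O(\sum_l\nu_l\Delta_l)$ edges. By Fact B.1, for either READOUT,

$$
D(G_z,G_0)=\|\xi_++\xi_--2\xi_0\|^2,\tag{5}
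$$

where $\xi_\pm$ are the final tangents of the output nodes of $G_z$, and $\xi_0$ is that of either output node of $G_0$. Dummy nodes in $V_L$ cancel because their edges do not depend on $z$. So it suffices to evaluate Eq. (5) in the weighted construction with sum aggregation.

### B.3 Error analysis

Let $e$ be a feature coordinate that is not used by any feed-forward ancestor of the working nodes of $V_l$. For a combination $v$ of level $l$, define its *drift*

$$
\mu(v)=\langle\hat v,\Phi^{\circ l}(e)\rangle .
$$

The inner product of a working node's value with $\Phi^{\circ l}(e)$ does not depend on the choice of $e$. This is because it is determined by inner products of input features, and $e$ is orthogonal to the features of all the node's ancestors. In particular, $\langle\hat v,a\rangle=\mu(v)$ for the direction $a$ of every anchor for layer $l+1$.

**Lemma B.2.** *For every $l\le\ell$ and every constant $c$, there are constant integers $\tau_1,\dots,\tau_l$ with the following property. If $N^{\tau_j}\le T_j\le N^{\tau_j+1}$ for all $j\in[l]$, then there is $\sigma\in[N^{-O(1)},N^{O(1)}]$ such that all combinations $v,v'$ of level $l$ satisfy*

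$$
\big|\langle\hat v,\hat v'\rangle/\sigma^2-\langle v,v'\rangle\big|\le N^{-c},\qquad|\mu(v)|\le\sigma N^{-c}.
$$

*The exponents $\tau_j$ do not depend on the coefficients or labels of the circuit.*

*Proof.* For $l=0$, take $\sigma=1$. Both errors vanish.

For the inductive step, apply the statement at level $l$ with a constant $c'$ to be chosen. This fixes $\tau_1,\dots,\tau_l$. It also gives a bound $B=N^{O(1)}$ on the norm of the total contribution of working nodes to any input in the next layer. Put $T=T_{l+1}$.

It suffices to treat the listed vectors of level $l+1$, since passing to combinations loses a factor $O(N^2)$. All combinations in the circuit have norm $N^{O(1)}$. In each expression $N^{-c'+O(1)}$ below, the $O(1)$ depends only on this bound and not on $c'$.

**Copy level.** By Part 1 of Lemma A.1, the vector in Eq. (3) is within $O(B^{3/2}T^{-1/2})$ of $(J_{a_s}-J_{a_s'})\hat v$.

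Suppose that $x,y$ are orthogonal to $a_s,a'_s,a_t,a'_t$. Part 2 and the isometry property give

$$
\big\langle(J_{a_s}-J_{a'_s})x,\ (J_{a_t}-J_{a'_t})y\big\rangle=2(1-\kappa'(\rho_l))\cdot\mathbf 1[s=t]\cdot\langle x,y\rangle .
$$

The Gram matrix of the distinct directions among these four has eigenvalues at least $1-\rho_l$. So projecting $\hat v$ off their span moves it by $O(|\mu(v)|)=O(\sigma N^{-c'})$.

Put $\sigma_{\rm new}^2=2(1-\kappa'(\rho_l))\sigma^2$. The representatives of $v\otimes e_s$ and $v'\otimes e_t$ then have inner product

$$
\sigma_{\rm new}^2\big(\langle v\otimes e_s,v'\otimes e_t\rangle\pm N^{-c'+O(1)}\big)\pm O(B^{5/2}T^{-1/2}).\tag{6}
$$

The new drift is exactly zero. To see this, let $b=\Phi^{\circ l}(e)$ for a coordinate $e$ that is still unused. The vectors $Ta_s+\hat v^+$ and $Ta'_s+\hat v^+$ have the same norm and the same inner product with $b$. Their images under $\Phi$ therefore have the same inner product with $\Phi(b)$. The same holds for $\hat v^-$.

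**Fold level.** Apply Part 4 of Lemma A.1 to the inner product of two vectors of the form (4). The bilinear term cancels in the second difference. The cubic terms sum to $\frac{2R}{3\pi T}Q(\Pi\hat v,\Pi\hat v')$.

We have $\langle\Pi\hat v,\Pi\hat v'\rangle=\langle\hat v,\hat v'\rangle-\mu(v)\mu(v')$. Also, $Q$ is homogeneous of degree three, and on vectors of norm at most $U$ it is an $O(U)$-Lipschitz function of their Gram matrix. So with $\sigma_{\rm new}^2=2R\sigma^3/(3\pi T)$, the inner product is

$$
\sigma_{\rm new}^2\big(Q(v,v')\pm N^{-c'+O(1)}\pm O(B^4\sigma^{-3}T^{-1})\big).\tag{7}
$$

By Part 3, the new drift is

$$
O(B^2/T)=\sigma_{\rm new}\cdot O(B^2\sigma^{-3/2}T^{-1/2}).\tag{8}
$$

**Choice of parameters.** First choose $c'$ so that the terms $N^{-c'+O(1)}$ are at most $N^{-c-3}$. Now $B$ and $\sigma^{-1}$ are bounded by fixed powers of $N$. Then choose $\tau_{l+1}$ so that the remaining errors in Eqs. (6)–(8), after normalization, are at most $N^{-c-3}$. ∎

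### B.4 Proof of Lemma 5.6

Apply Lemma B.2 with $l=\ell$ and $c=4$, and take $T_j=N^{\tau_j}$. It remains to choose $T=T_L=N^{\tau_L}$. The end of the last anchor has state $Ta$ and tangent $T\eta$, where $\|\eta\|^2=1+\ell R$.

**Part 1.** Expand Eq. (5) using Part 5 of Lemma A.1, with $B=N^{O(1)}$ now bounding the tangent contributions as well. The three input states form an arithmetic progression, and so do the three input tangents. Hence both bilinear terms cancel, and

$$
\begin{aligned}
D(G_z,G_0)&=-\gamma T\big(2\|2\Pi\hat z\|-8\|\Pi\hat z\|\big)+O(B^2)\\
&=4\gamma T\|\Pi\hat z\|+O(B^2)\\
&=4\gamma T\sigma\big(\|z\|\pm2N^{-2}\big)+O(B^2),
\end{aligned}
$$

where the last step follows from Lemma B.2. Put $\Lambda=4\gamma T\sigma$. For a large constant $\tau_L$, we have $\Lambda\ge N$ and Part 1 holds.

**Part 2.** In this part, the exponents in $N^{O(1)}$ do not depend on $\tau_L$. Write $\mathsf K(G_z,G_z)-\mathsf K(G_0,G_0)$ as a sum over pairs of nodes. Only pairs that contain an output node contribute, and only at level $L$. There are three cases for the other node.

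- *It is an output node.* By Part 5 of Lemma A.1, the inner product is $(\|\eta\|^2+R)T^2\pm TN^{O(1)}$ in both graphs.
- *It lies on the last anchor.* This path meets the rest of the graph only at the output nodes, which send zeros. So the node's input at level $L$ is $\lambda T(a,\eta)$, where $0\le\lambda\le N^{O(1)}$ does not depend on $z$. By homogeneity and Part 5, the inner product is $\lambda(\|\eta\|^2+R)T^2\pm TN^{O(1)}$ in both graphs.
- *It is any other node.* Its tangent does not depend on $T$. By Cauchy–Schwarz, the inner product is at most $TN^{O(1)}$.

So the squared norms of $\Psi(G_z)$ and $\Psi(G_0)$ differ by at most $TN^{O(1)}$. All inner products are nonnegative, so $\|\Psi(G_0)\|\ge T$. The norms therefore differ by at most $N^{O(1)}$. This is at most $\sqrt\Lambda/N$ for a large constant $\tau_L$. ∎

## C Amplifying a gap

This section proves Lemma 5.7. We have $Q(v,v)=4\|v\|^3$. For orthogonal $v,v'$ with norms $r$ and $1$,

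$$
Q(v,v')=q(r):=2\big((1+r^2)^{3/2}-r^3-1\big).
$$

Put $q_0=q(1)=4\sqrt2-4\in[3/2,2]$.

**Fact C.1.** *For all $r\ge0$, $q(r)\le q_0r^{3/2}$.*

*Proof.* The case $r=0$ is clear. Otherwise let $y=r+1/r\ge2$. Then

$$
\frac{q(r)}{2r^{3/2}}=y^{3/2}-(y-1)\sqrt{y+2}.
$$

The derivative of the right side is $\frac32\big(\sqrt y-(y+1)/\sqrt{y+2}\big)<0$. So it is largest at $y=2$, that is, at $r=1$. ∎

*Proof of Lemma 5.7.* Put $M=m^2$ and $M'=M+m$. Take disjoint label sets $I_1,I_2,I_3$ of sizes $M',M',M$, and define

$$
\begin{aligned}
z&=\sum_{s\in I_1}\psi(w\otimes e_s)-\sum_{s\in I_3}\psi(w'\otimes e_s),\\
z'&=\sum_{s\in I_2}\psi(w'\otimes e_s)-\sum_{s\in I_3}\psi(w'\otimes e_s).
\end{aligned}
$$

Each new level has $3M+2m\le5m^2$ vectors. Copies with different labels are orthogonal. So $\|z\|^2=\|w'\|^3F(r)$ and $\|z'\|^2=\|w'\|^3F(1)$, where

$$
\begin{aligned}
F(r)&=(4-q_0)(M'r^3+M)+q_0(M'^2r^3+M^2)-2MM'q(r)\\
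&\ge(4-q_0)(M'r^3+M)+q_0(M'r^{3/2}-M)^2 .
\end{aligned}
$$

The second step follows from Fact C.1 and is an equality at $r=1$. Thus

$$
1\le F(1)=(4-q_0)(2M+m)+q_0M\le(12-2q_0)M\le6q_0M .
$$

This gives $\|z'\|\ge1$, and the case $r=1$ is immediate.

For $r\ge1$, put $\delta=r^{3/2}-1\ge\frac32(r-1)$. Then $M'r^{3/2}-M\ge m+M\delta$, so

$$
\frac{F(r)}{F(1)}\ge1+\frac{q_0(2mM\delta+M^2\delta^2)}{6q_0M}=1+\frac{2m\delta+m^2\delta^2}{6}\ge\Big(1+\frac{m\delta}6\Big)^2 .
$$

Taking square roots gives $\|z\|/\|z'\|\ge1+\frac m4(r-1)$. ∎

## D Running time lower bounds

### D.1 Proof of Theorem 5.2

We may assume $\varepsilon<1$. Let $\mathcal A,\mathcal B$ be an OV instance with $S$ vectors in each set and dimension $c\log S$. Put $\delta=\varepsilon/8$. After padding with zeros, split the coordinates into $k=O(c/\delta)$ blocks of $\lfloor\delta\log_2 S\rfloor$ bits. A block takes $P=\Theta(S^\delta)$ possible values. We use these values as labels, together with one extra label $*$.

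**The circuit.** Level $0$ is a single unit vector. Write $a_i$ for block $i$ of $a$. With $k$ copy levels we form

$$
X=\sum_{a\in\mathcal A}\bigotimes_{i=1}^ke_{a_i},\qquad Y=\sum_{b\in\mathcal B}\bigotimes_{i=1}^k\Big(\sum_{s:\langle s,b_i\rangle=0}e_s\Big),\qquad Z=e_*^{\otimes k}.
$$

Each level has one vector for $Z$, one for each $a$, and at most $P$ for each $b$. The vectors for $b$ are copies of the sum of its vectors on the previous level.

The inner product $\langle X,Y\rangle$ counts the orthogonal pairs. Put $w=Z+X+Y$ and $w'=Z+X-Y$. Then

$$
\|w\|^2-\|w'\|^2=4\langle X,Y\rangle,\qquad1\le\|w'\|\le S^{O(1)} .
$$

So $r=1$ if there is no orthogonal pair, and $r\ge1+S^{-O(1)}$ otherwise. Apply Theorem 5.8 with $N=\Theta(SP^2)$ and $m=\lfloor\sqrt P\rfloor$. A constant $t$ suffices to decide the instance.

**Size.** Level $0$ has one vector, with $O(SP)$ wires. Levels $1,\dots,k$ have $O(SP)$ vectors with $O(P)$ wires each. The next level has $O(P)$ vectors with $O(SP)$ wires each. All later levels have $O(P)$ vectors with $O(P)$ wires each. So the graphs have $O(SP^2)=O(S^{1+\varepsilon/4})$ nodes and edges.

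An $O(N^{2-\varepsilon})$ time algorithm would therefore solve OV in time $O(S^{2-\varepsilon/2})$. Choosing the $c$ that SETH provides for $\varepsilon/2$ gives a contradiction and fixes $L_0$.

**Many graphs.** Put $h=\lceil N^{a/2}\rceil$. Start with OV sets of size $hS$, and split each into $h$ groups of size $S$. The dimension is still $O(\log S)$. Build three graphs for each pair of groups, so that $n=3h^2$. One $\alpha$-approximation decides all $h^2$ subproblems. The total time would be

$$
O(h^2S^{2-\varepsilon/2})=O\big((hS)^{2-\varepsilon'}\big),
$$

where $\varepsilon'>0$ depends only on $\varepsilon$ and $a$. This again contradicts SETH.

**One-hot features.** For sum aggregation, prepend $J$ layers to the construction of Section B and extend all anchors through them.

Represent the single vector of level $0$ by $\Phi^{\circ J}(e)-\Phi^{\circ J}(e')$, using paths that start at two one-hot features $e,e'$. Its drift is zero and its norm is a positive constant. So the base case of Lemma B.2 holds. In the rest of that lemma and in Part 1 of Lemma 5.6, $J$ affects only constant factors. Hence the exponents $\tau_l$ can be chosen before $J$.

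Take $T_l\in[N^{\tau_l},N^{\tau_l+1}]$ to be a power $P^{j_l}$, and put $J=\max_lj_l=O(1)$. Give each anchor for level $l$ a one-hot feature. Replace each of its first $j_l$ nodes by $P$ twins, with consecutive layers completely joined. This multiplies its value and tangent by $T_l$. There are $O(P)$ anchors, so we add $O(P^3)=O(N)$ edges. Theorem 5.8 uses only Part 1 of Lemma 5.6, so the reduction goes through. ∎

### D.2 Proof of Theorem 5.3

Let $A$ be the adjacency matrix of an $N$-node graph, with rows $A_j$. Put $\beta=\lceil\sqrt N\rceil$, and draw independent random signs $\chi_1,\dots,\chi_N$.

**The circuit.**

- Level $0$ consists of $e_0$, and of $e_k$ and $\beta e_k$ for $k\in[N]$.
- Level $1$ copies $e_0$, $A_j$ and $\beta A_j$ for $j\in[N]$. All copies have the same label, which we suppress.
- Level $2$ copies $e_0$ with label $0$. For each $i\in[N]$, it copies both combinations $\sum_jA_{ij}\chi_jA_j\pm\beta A_i$ with label $i$.

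Let $w$ be the sum of the copy of $e_0$ and all copies with a plus sign. Define $w'$ likewise with the minus sign. With $X=A\,\mathrm{diag}(\chi)A$, we have

$$
\|w\|^2=1+\|X+\beta A\|_F^2,\qquad\|w'\|^2=1+\|X-\beta A\|_F^2,
$$

and hence

$$
\|w\|^2-\|w'\|^2=4\beta\sum_j\chi_j(A^3)_{jj}.
$$

**The gap.** If there is no triangle, then $r=1$ for every choice of signs.

Otherwise the last sum is a symmetric integer random variable that is nonzero with probability at least $1/2$. So it is at least $1$ with probability at least $1/4$. Also $\mathbb E\|X\|_F^2\le N^3$, so $\|X\|_F^2\le8N^3$ with probability at least $7/8$. With probability at least $1/8$ both events hold. In that case $\|w'\|^2=O(N^3)$, and

$$
r\ge1+\Omega(N^{-5/2}).
$$

Apply Theorem 5.8 with $\ell=2$, $t=5+\lceil8C\rceil$ and $m=\lceil C_1\sqrt N\rceil$, for a large constant $C_1$. This requires $L\ge13+2\lceil8C\rceil$. Repeat the test 20 times with fresh signs, and report a triangle if any run reports $r>1$. ∎

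## E Sketch size lower bound

We prove Theorem 5.4. Let $N$ be even. Use Theorem 3.1 with $\nu=N^2$ and an even $k=\Theta(N)$. Encode the two inputs as matrices $X,Y\in\{0,1\}^{N\times N}$. Then $\|X-Y\|_F^2$ is either $h$ or $h+k$, where $h=(N^2-k)/2$. Fix a public $0/1$ matrix $Z$ with exactly $h$ ones.

**The circuit.** Level $0$ lists $e_1,\dots,e_N$ twice. Level $1$ copies $X_i-Y_i$ and $Z_i$ with label $i$, for each $i\in[N]$. The row $X_i$ is formed from the first list and the row $Y_i$ from the second. Put

$$
w=\sum_i(X_i-Y_i)\otimes e_i,\qquad w'=\sum_iZ_i\otimes e_i .
$$

Then either $r=1$ or $r=\sqrt{1+k/h}=1+\Omega(1/N)$. Apply Theorem 5.8 with $\ell=1$, $t=2+\lceil8C\rceil$ and $m=\lceil C_1\sqrt N\rceil$, for a large constant $C_1$. This requires $L\ge6+2\lceil8C\rceil$.

**Dividing the edges.** Consider the nodes of Eq. (3) for $v=X_i-Y_i$. The edges entering the nodes that use $\hat v^+$ depend only on $X$. Those entering the nodes that use $\hat v^-$ depend only on $Y$. With public degree bounds $d_l$, the same is true of the edges from these nodes to dummy nodes. All other edges, and all features, are public.

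So the players can set up the graphs without communicating. The graphs have $O(N)$ nodes, and Theorem 3.1 gives the bound $\Omega(N^2)$.

**Matrix-vector products.** As in [SWYZ19], both players simulate the query algorithm with shared randomness. To answer a query, each multiplies the query vector by their own part of the adjacency matrix and sends the result. This costs $O(N\log N)$ bits, so $\Omega(N/\log N)$ queries are needed. ∎

## F Lower bound for GNTK regression

We prove Corollary 5.5. In each reduction, choose the constants so that the amplified outputs satisfy $\|z\|=\|z'\|$ in the first case of Theorem 5.8, and $\|z\|\ge10^8\|z'\|$ in the second. Take $W=10^4$, and set

$$
G_-=G_z,\qquad G_+=G_{10^4z'} .
$$

By Part 1 of Lemma 5.6, $\Psi(G_0)$ is at least $99$ times closer to one training graph than to the other. The nearer graph is $G_-$ in the first case and $G_+$ in the second. Let $d_0$ be its distance from $\Psi(G_0)$, and put

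$$
u=\Psi(G_+)-\Psi(G_-),\qquad\bar u=\Psi(G_+)+\Psi(G_-).
$$

The triangle inequality gives $\|u\|\ge98d_0\ge\sqrt\Lambda$. Since $\mathsf K(G_+,G_-)\ge0$, we also have $\|\bar u\|\ge(\|\Psi(G_+)\|+\|\Psi(G_-)\|)/\sqrt2$. Therefore

$$
\frac{|\langle u,\bar u\rangle|}{\|\bar u\|}\le\sqrt2\,\big|\|\Psi(G_+)\|-\|\Psi(G_-)\|\big|\le\frac{2\sqrt{2\Lambda}}N=o(\|u\|),
$$

where the second step follows from Part 2 of Lemma 5.6. So the component $u_\perp$ of $u$ orthogonal to $\bar u$ has norm $(1-o(1))\|u\|$. In particular, the training kernel matrix is invertible.

The predictor is $f(G)=\langle v,\Psi(G)\rangle$, where $v$ is the shortest vector with $\langle v,u\rangle=2$ and $\langle v,\bar u\rangle=0$. Its norm is $2/\|u_\perp\|$. Hence $f(G_0)$ differs from the label of the nearer training graph by at most

$$
\|v\|\,d_0\le\frac{2+o(1)}{98}<0.1 .
$$

The sign of $f(G_0)$ therefore distinguishes the two cases. ∎
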